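\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vk}{v_{\rm known}}
\newcommand{\vo}{v_{\rm open}}
\newcommand{\vh}{v_{\rm hid}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Implicit Communication when the Order of Play is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice knows an i.i.d.\ source sequence and can inform Bob only through her actions, which he sees one round late. Cuff and Zhao showed that the two can coordinate according to $p(x,a,b)$ exactly when $H(A|X,B)\ge I(X;B)$, whether or not Bob also sees the past source. We ask what happens when the source symbols are called in a uniformly random order that neither player knows in advance.

For finite alphabets, with the past source shown to Bob, we characterize the coordination set. The players then keep at least a fraction $1-1/e$ of the optimal score for any nonnegative reward, and this constant is best possible. In penny matching their score is given by a differential equation, and numerically it falls from $.811$ to $.784$.

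Hiding the past source is no longer free. For almost every reward function, if the unknown order lowers the score, then hiding lowers it strictly further. This happens in penny matching. Hiding remains free when the reward is a function of $(x,b)$ plus a function of $(a,b)$.
\end{abstract}

\section{Introduction}

A controller with non-causal access to a source knows two things: what the symbols are, and when each will matter. Block-Markov coding uses both, since the actions in one block describe the symbols of the next. How much coordination is left if the controller knows the symbols but cannot tell which come next?

\subsection{Penny Matching with a Shuffled Deck}

In the game of Gossner, Hern\'andez and Neyman \cite{GHN03}, Alice knows a sequence of fair bits and Bob does not. In each round both guess the current bit, and they score if both are right. The best average score is about $.811$. Cuff and Zhao \cite{CZ} found that this score can be reached even if Bob sees only Alice's guesses and is never shown the bits. They proved the same for every game of this form.

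Now write the bits on numbered cards and let Alice study them all. In each round a dealer calls the number of a card, chosen at random from those not yet played, and the players guess its bit. Alice can still signal, but whatever she says is spread over the whole remaining deck. Bob must therefore start out ignorant and improve gradually.

If each card is turned over after it is played, we determine the best score, which is about $.784$. If the cards stay face down, we prove that the best score is strictly smaller. So the equivalence found in \cite{CZ} depends on Alice knowing the order. Figure~\ref{fig} summarizes the results for general games.

\begin{figure}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & Past source shown & Past source hidden\\ \hline\hline
Known order & $\vk$ \ \cite{GHN06} & $\vk$ \ \cite{CZ}\\ \hline
Unknown order & $\vo$, given by Theorem~\ref{thm open} & $\vh=\vo$ if $\pi$ is separable\\
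 & $(1-1/e)\,\vk\le\vo\le\vk$ & $\vh<\vo$ if $\pi$ is sensitive and $\vo<\vk$\\ \hline
\end{tabular}
\caption{Optimal scores for a nonnegative reward $\pi$. Separable and sensitive rewards are defined in Section~\ref{sec score}.}
\label{fig}
\end{figure}

\section{Uses and Related Work}

Requests often arrive in an order that nobody controls. A printer may hold a whole document without knowing which page will be asked for next. A bridge player knows her hand, but not which suit the opponents will lead.

The closest results are \cite{GHN06} and \cite{CZ}, which solve the known-order problem with the past source shown and hidden, respectively. Larrousse, Lasaulce and Bloch \cite{LLB} treat both cases when Bob observes Alice through noise. There the noise leads to different information constraints for the two cases. Here observation is perfect, and the difference comes from the order alone. Wang, Lim and Gastpar \cite{WLG} study describing a source before the requests for it are known, in two stages and over dedicated links. We know of no earlier treatment of implicit communication with an unknown order.

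Our codes are assembled from known parts: successive refinement \cite{EC}, its Wyner--Ziv version \cite{SM}, and multiplexing over a state known at both ends \cite{GV}. The converses use the monotonicity behind Han's subset inequalities \cite{Han}. The loss from hiding comes from the gap between causal \cite{Shannon} and non-causal \cite{GP} knowledge of a channel state, and Lemma~\ref{lem gap} is a relative of the excess functional information of \cite{LE}. The main work is to show that this gap cannot be evaded, even though Alice knows the entire source. The constant $1-1/e$ is familiar from online matching \cite{KVV}, but we use no result from that setting.

\section{Controllers with an Unknown Order}

\subsection{Problem Statement}

The alphabets ${\cal X},{\cal A},{\cal B}$ are finite, logarithms are natural, and $L=\ln|{\cal A}|>0$. The cards $X_1,\dots,X_n$ are i.i.d.\ according to $p_0$. An independent, uniformly random permutation $\sigma$ gives the order of play. In round $t$ the label $\sigma_t$ is announced, and the source symbol for that round is $Y_t=X_{\sigma_t}$. The players act simultaneously:
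\[
A_t=f_t(X^n,\sigma^t),\qquad B_t=g_t(W_t),\qquad W_t=(G_{t-1},\sigma_t).
\]
Here $G_t$ is Bob's record after $t$ rounds. In the \emph{open} game $G_t=(\sigma^t,A^t,Y^t)$, and in the \emph{hidden} game $G_t=(\sigma^t,A^t)$.

We use empirical coordination \cite{CPC}. A distribution $p(x,a,b)$ is achievable if there are strategies, one pair for each $n$, under which the empirical distribution of the triples $(Y_t,A_t,B_t)$ converges to $p$ in probability. The coordination set ${\cal P}$ consists of the distributions achievable in the open game.

\subsection{Average Score}
\label{sec score}

Fix a reward $\pi(x,a,b)\in[0,1]$. Let $\vo$ and $\vh$ be the upper limits, as $n\to\infty$, of the best expected average reward in the two games. Randomization does not raise these scores, since the best realization can be fixed. When the order is known, both games have the score \cite{GHN06,CZ}
\begin{equation}
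\vk=\max\{\E\,\pi(X,A,B):\ X\sim p_0,\ H(A|X,B)\ge I(X;B)\}.\label{known}
\end{equation}

Call $\pi$ \emph{separable} if $\pi(x,a,b)=\pi_1(x,b)+\pi_2(a,b)$. Call it \emph{sensitive} if, for every $b$ and all $x\ne x'$, the difference $\pi(x,a,b)-\pi(x',a,b)$ is not constant in $a$. Lebesgue-almost every reward is sensitive. So is the binary penny matching reward $\mathbf 1\{x=a=b\}$.

For $\lambda>0$ define
\[
Z_\lambda(x,b)=\sum_a e^{\pi(x,a,b)/\lambda},\qquad q_\lambda(a|x,b)=e^{\pi(x,a,b)/\lambda}/Z_\lambda(x,b).
\]
Every joint distribution satisfies the Gibbs identity
\begin{equation}
\E\,\pi+\lambda H(A|X,B)=\lambda\,\E\ln Z_\lambda(X,B)-\lambda D(p_{A|X,B}\|q_\lambda),\label{gibbs}
\end{equation}
where a conditional divergence is averaged over the conditioning variables.

\section{Past Source Shown}

An \emph{$m$-stage plan} is a joint distribution of $(X,A^m,B^m)$ with $X\sim p_0$. It describes a single card: $(A_j,B_j)$ are the actions that would be taken if that card were called during the $j$th of $m$ equal parts of the game. Put $r_0=0$ and
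\[
r_j=I(X;B^j),\qquad c_j=H(A_j|X,B_j),\qquad w_j=\E\,\pi(X,A_j,B_j).
\]
The plan is \emph{feasible} if
\begin{equation}
\sum_{i=1}^jH(A_i|X,B_i)\ \ge\ \sum_{i=1}^j(m-i+1)\,I(X;B_i|B^{i-1}),\qquad j=1,\dots,m.\label{feasible}
\end{equation}
Equivalently, all the \emph{balances}
\begin{equation}
K_j=\frac1m\sum_{i\le j}\bigl[c_i-(m-i+1)(r_i-r_{i-1})\bigr]
=\frac1m\Bigl[\sum_{i\le j}(c_i-r_i)-(m-j)r_j\Bigr]\label{balance}
\end{equation}
are nonnegative. The second form shows that $K_j$ is a concave function of the plan.

Let ${\cal P}_m$ be the compact set of averages $\frac1m\sum_jp_{X,A_j,B_j}$ of feasible plans, and let $v_m$ be the maximum of $\E\,\pi$ over ${\cal P}_m$. Thus ${\cal P}_1$ is the coordination set of \cite{CZ}, and $v_1=\vk$. A stage is called \emph{idle} if Bob's action is constant and Alice's is uniform and independent of everything else.

\begin{theorem}\label{thm open}
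The coordination set of the open game is
\[
{\cal P}=\bigcap_{m\ge1}{\cal P}_m .
\]
The optimal $n$-round scores converge to $\vo=\max_{\cal P}\E\,\pi$, and $0\le v_m-\vo\le 2/(m+2)$ for every $m$.
\end{theorem}

In particular, a finite convex program gives $\vo$ to any prescribed accuracy.

\subsection{Achievability}
\label{sec ach}

We use the joint typicality lemma \cite{EK}. If $(x^N,u^N)$ is typical and a word is drawn letter by letter from $p(b|u)$, then the triple is typical, with a larger tolerance, with probability $e^{-N(I(X;B|U)+o(1))}$. The error term vanishes as $N$ grows and the tolerances shrink, and the upper bound holds for every $(x^N,u^N)$.

Fix a feasible $m$-stage plan and a small $\eta>0$, and write $I_j=r_j-r_{j-1}$. Let $k=\lfloor n/(m+2)\rfloor$. The last $mk$ rounds form epochs $1,\dots,m$, each of length $k$. The earlier rounds, at least $2k$ of them, form epoch $0$.

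\emph{Description.} Generate a superposition codebook for the entire deck. Below each path through the first $j-1$ layers, draw $\lceil e^{n(I_j+\eta)}\rceil$ words from $p(b_j|b^{j-1})$. With high probability, Alice finds a path that is jointly typical with $X^n$, choosing one layer at a time. The order is independent of these choices, so typicality also holds on the cards of each epoch.

Give every word of layer $j$ an independent uniform bin index of $k(m-j+1)I_j+3n\eta$ nats. When epoch $j$ begins, Bob has seen all but $k(m-j+1)$ cards. Suppose he knows the first $j-1$ layers. By the typicality lemma and Markov's inequality, with high probability at most $e^{k(m-j+1)I_j+2n\eta}$ candidates for layer $j$ are typical on the cards he has seen. The bin index then identifies Alice's word with high probability. Bob plays this word during epoch $j$.

\emph{Transmission.} Alice sends the $m$ bin indices in order, as one stream. Epoch $0$ carries at least $2kL$ nats, uncoded. For epoch $j\ge1$ she prepares one string of actions for each pair $(x,b)$. Its length is slightly less than $k\,p_{X,B_j}(x,b)$, and its type approximates $p_{A_j|X,B_j}(\cdot|x,b)$. Whenever the called card has source symbol $x$ and Bob's word prescribes $b$, she plays the next letter of that string, or anything if the string is finished.

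By typicality all the strings are finished within the epoch. Bob sees the pairs $(x,b)$, so he can separate the strings. Counting type classes shows that the epoch carries $k(c_j-\eta)$ nats.

By \eqref{feasible} and $c_j\le L$, the first $j$ indices have total length at most
\[
kL+k\sum_{1\le i<j}c_i+3mn\eta+O(1).
\]
For small $\eta$ they all arrive before epoch $j$. So, with high probability, the empirical distribution is within total variation $2/(m+2)$ of the average of the plan, up to an arbitrarily small error. Fix a good realization of the code. Letting $m$ grow slowly with $n$ gives $\bigcap_m{\cal P}_m\subseteq{\cal P}$.

\subsection{Converse}
\label{sec conv}

Any $n$-round strategy, in either game, defines an $n$-stage plan. Follow the last card $J=\sigma_n$, and record what would have been played had it been called in round $t$:
\[
\tilde X=X_J,\qquad \tilde A_t=f_t\bigl(X^n,(\sigma^{t-1},J)\bigr),\qquad \tilde B_t=g_t(G_{t-1},J).
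\]
Given $(X^n,G_{t-1})$, both $J$ and $\sigma_t$ are uniform on the uncalled labels. Hence $(\tilde X,\tilde A_t,\tilde B_t)$ is distributed as $(Y_t,A_t,B_t)$. Also $\tilde B^t$ is a function of $(G_{t-1},J)$. For this plan, therefore,
\begin{equation}
r_t\le I(Y_t;W_t),\qquad c_t\ge H(A_t|Y_t,W_t).\label{compare}
\end{equation}

Let $V_k=(\sigma_i,Y_i)_{i>n-k}$ list the labels and values of the last $k$ cards. For $0\le k<n-t$ define
\[
\varphi_t(k)=I(Y_{t+1};W_{t+1},V_k).
\]
This is nondecreasing in $k$, and $\varphi_t(0)\ge r_{t+1}\ge r_t$. Given $G_t$, the order of the uncalled labels is uniform and independent of $X^n$. So the chain rule and exchangeability give, for $\ell\le n-t$,
\begin{equation}
\Psi_t(\ell)\triangleq\ell H(X)-H\bigl(Y_{n-\ell+1}^n\,\big|\,G_t,\sigma_{n-\ell+1}^n\bigr)=\sum_{k<\ell}\varphi_t(k).\label{psi}
\end{equation}
Next,
\begin{eqnarray*}
nH(X)&\stackrel{(a)}{=}&H(Y^n,A^t|\sigma)\\
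&\stackrel{(b)}{\le}&\sum_{i\le t}H(Y_i,A_i|W_i)+H(Y_{t+1}^n|G_t,\sigma)\\
&\stackrel{(c)}{\le}&nH(X)+\sum_{i\le t}(c_i-r_i)-\Psi_t(n-t).
\end{eqnarray*}
Here (a) holds because $(Y^n,\sigma)$ determines the actions, (b) is the chain rule with some conditioning dropped, and (c) uses \eqref{compare} and \eqref{psi}. Thus
\begin{equation}
(n-t)\,r_{t+1}\ \le\ \sum_{k<n-t}\varphi_t(k)\ \le\ \sum_{i\le t}(c_i-r_i)\ =\ nK_t+(n-t)r_t,\label{master}
\end{equation}
where the first two terms are zero for $t=n$. The plan is feasible, so the expected empirical distribution lies in ${\cal P}_n$.

We also have ${\cal P}_{mk}\subseteq{\cal P}_m$. Given a feasible $mk$-stage plan, draw an independent $Q$ uniform on $\{1,\dots,k\}$, and use stage $(j-1)k+Q$ as the new stage $j$. The average distribution is unchanged, and
\[
r'_j\le\E\,r_{(j-1)k+Q}\le r_{jk},\qquad c'_j\ge\E\,c_{(j-1)k+Q}.
\]
Hence $K'_j\ge K_{jk}\ge0$. Letting $n\to\infty$ through multiples of $m$ gives ${\cal P}\subseteq{\cal P}_m$.

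Finally, the optimal $n$-round score is at most $v_n$, and its lower limit is at least $v_m-2/(m+2)$ for every $m$. So these scores and the numbers $v_n$ both converge to $\vo$. Since $v_{mk}\le v_m$, we get $\vo\le v_m$. The compact sets ${\cal P}_{m!}$ decrease to ${\cal P}$, which gives $\vo=\max_{\cal P}\E\,\pi$.

\subsection{When the Order Matters}

\begin{corollary}\label{cor strict}
Suppose $\vk<\E\max_{a,b}\pi(X,a,b)$. Then $\vo<\vk$, unless some maximizer in \eqref{known} has an action $b$ of positive probability with $p(\cdot|b)=p_0$. This exception cannot occur when $|{\cal B}|=2$.
\end{corollary}

\begin{IEEEproof}
An idle stage is strictly feasible in \eqref{known}, so there is a Lagrange multiplier $\lambda\ge0$, and the hypothesis forces $\lambda>0$. By complementary slackness and \eqref{gibbs}, every maximizer has $I(X;B)=H(A|X,B)>0$. If $B$ is binary, both conditional distributions $p(\cdot|b)$ therefore differ from $p_0$.

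Suppose a maximizer $p$ lies in ${\cal P}$. Take a feasible $m$-stage plan with average $p$, and a uniform stage $Q$. Since $K_m\ge0$,
\[
I(X;B)\le I(X;B_Q,Q)\le\frac1m\sum_jr_j\le\frac1m\sum_jc_j\le H(A|X,B).
\]
Equality holds throughout, so $X-B_Q-Q$ is a Markov chain. Hence $r_1\ge\min_{b:\,p(b)>0}D(p(\cdot|b)\|p_0)$. But $K_1\ge0$ gives $r_1\le L/m$, and $m$ is arbitrary.
\end{IEEEproof}

\section{The Price of the Order}

\begin{theorem}\label{thm ratio}
For every source and every nonnegative reward,
\[
\vo\ge(1-1/e)\,\vk .
\]
No larger constant works for all finite alphabets.
\end{theorem}

\subsection{Achievability}

Let $(X,A,B)$ attain \eqref{known}, and put $I=I(X;B)$. Draw an independent stage $N$ with
\[
\mathbf P(N\le j)=\beta_j\triangleq\min\Bigl\{1,\sum_{i\le j}\frac1{m-i+1}\Bigr\}.
\]
Let stage $j$ be idle if $j<N$, and let $(A_j,B_j)=(A,B)$ otherwise. Conditioning on $N$ gives $r_j\le\beta_jI$ and $c_j\ge\beta_jH(A|X,B)+(1-\beta_j)L\ge I$. By \eqref{balance},
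\[
mK_j\ge I\sum_{i\le j}\bigl[1-(m-i+1)(\beta_i-\beta_{i-1})\bigr]\ge0 .
\]
So $v_m\ge\vk\cdot\frac1m\sum_j\beta_j$. The last factor tends to $\int_0^1\min\{1,-\ln(1-\tau)\}\,d\tau=1-1/e$.

\subsection{Converse}

Let all three alphabets have size $M$, let the source be uniform, and let $\pi=\mathbf 1\{b=x\}$. Then $\vk=1$. For a feasible plan put $S_j=\sum_{i\le j}r_i/L$. Feasibility gives $S_j+(m-j)(S_j-S_{j-1})\le j$, which for $j<m$ reads
\[
\frac{S_j}{m-j}-\frac{S_{j-1}}{m-j+1}\le\frac{j}{(m-j)(m-j+1)} .
\]
Summing up to $j=\lfloor\tau m\rfloor$ gives $S_j/m\le\tau+(1-\tau)\ln(1-\tau)+o(1)$. Each later stage adds at most $1$ to $S_j$. With $1-\tau=1/e$ we obtain $S_m/m\le1-1/e+o(1)$. By Fano's inequality $w_j\le(r_j+\ln2)/L$, so
\[
\vo\le1-\frac1e+\frac{\ln2}{\ln M}.
\]

\section{Penny Matching}

Let $X$ be a fair bit, let the actions be binary, and let $\pi=\mathbf 1\{x=a=b\}$. Write $h$ for the binary entropy function, and define $d(r)\in[0,1/2]$ by $h(d(r))=\ln2-r$. If Bob errs with probability $d$, then by \eqref{gibbs} the largest value of $\E\,\pi+\lambda H(A|X,B)$ is
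\[
\Phi(d,\lambda)=(1-d)\,\lambda\ln(1+e^{1/\lambda})+d\,\lambda\ln2,\qquad\Phi(d,0)=1-d .
\]
For $\lambda>0$ it is attained by $q_\lambda$, and then $H(A|X,B)$ equals
\[
c(d,\lambda)=\frac{\partial\Phi}{\partial\lambda}=(1-d)\,h\Bigl(\frac1{1+e^{1/\lambda}}\Bigr)+d\ln2 .
\]

\begin{theorem}\label{thm penny}
There is a unique continuously differentiable, nondecreasing function $F$ on $[0,\ln2]$ with
\begin{equation}
F(r)=\Phi\bigl(d(r),F'(r)\bigr),\qquad F(\ln2)=1.\label{ode}
\end{equation}
The score of open penny matching is $\vo=F(0)$.
\end{theorem}

Numerical integration gives $F(0)\approx.784$. No proof below depends on this figure.

\subsection{The Differential Equation}

Let $\Gamma(r,y)$ be the $\lambda$ that solves $\Phi(d(r),\lambda)=y$, or $0$ if $y\le1-d(r)$. It is continuous, and nondecreasing in $y$. By Peano's theorem, $F'=\Gamma(r,F)$ has a solution running leftward from $F(\ln2)=1$. The solution stays in $[1/2,1]$, so it extends to $r=0$. It is unique, because the squared difference of two solutions is nondecreasing in $r$.

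If $F(r)\le1-d(r)$ at some $r<\ln2$, then $F$ would be constant to the right of $r$ and could not reach $1$. So $F$ solves \eqref{ode}, and $\lambda=F'$ is positive except at $r=\ln2$, where it vanishes.

Regard $\lambda$ as a function of $d\in(0,1/2)$. Differentiating \eqref{ode} gives
\[
c(d,\lambda)\,\lambda'(d)=\lambda\,\gamma(d,\lambda),\qquad \gamma(d,\lambda)\triangleq\ln\frac{d\,(1+e^{1/\lambda})}{2(1-d)} .
\]
The function $\gamma$ increases in $d$ and decreases in $\lambda$. If it were negative at some point of the solution, then as $d$ decreased from there, $\lambda$ would increase and $\gamma$ would stay negative. This contradicts $\lambda\to0$ as $d\to0$. Hence $\gamma\ge0$ along the solution, and $F$ is concave.

For fixed $\lambda>0$, the derivative of $\Phi(d,\lambda)+\lambda h(d)$ in $d$ is $-\lambda\gamma(d,\lambda)$. Consequently,
\begin{equation}
\Phi(d(r),\lambda)+\lambda(R-r)\le F(R)\qquad\text{for }0\le r\le R<\ln 2,\quad\lambda=F'(R).\label{hjb}
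\end{equation}

\subsection{Achievability}

Let $r(\tau)$ solve $(1-\tau)\,r'=c(d(r),F'(r))$ with $r(0)=0$. The right side is nonincreasing in $r$. Since $\gamma\ge0$, it is at most $2h(d(r))=2(\ln2-r)$, so $r(\tau)<\ln2$ for $\tau<1$.

Put $r_j=r((j-1)/m)$. Form a chain of binary symmetric channels $X-B_m-\cdots-B_1$ with $\mathbf P(B_j\ne X)=d(r_j)$, so that indeed $I(X;B^j)=r_j$. Draw $A_j$ from $q_\lambda$ with $\lambda=F'(r_j)$. Then $r_1=0$ and $(m-j+1)(r_j-r_{j-1})\le c_{j-1}$ for $j\ge2$, so the plan is feasible. Its score tends to
\[
\int_0^1(\Phi-\lambda c)\,d\tau=-\int_0^1\frac{d}{d\tau}\bigl[(1-\tau)F(r(\tau))\bigr]\,d\tau=F(0).
\]

\subsection{Converse}

Extend $F$ by the value $1$ beyond $\ln2$, which keeps it concave and differentiable. Take the plan of an $n$-round strategy, and put $R_t=\frac1{n-t}\sum_{i\le t}(c_i-r_i)$ for $0\le t<n$. By \eqref{master}, $r_t\le R_{t-1}$.

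By Fano's inequality, Bob errs in round $t$ with probability at least $d(r_t)$. Since $\Phi$ decreases in its first argument, \eqref{hjb} gives
\[
w_t+F'(R_{t-1})\,(c_t-r_t+R_{t-1})\le F(R_{t-1}).
\]
This is trivially true also when $R_{t-1}\ge\ln2$. The factor $c_t-r_t+R_{t-1}$ is nonnegative, and for $t<n$ it equals $(n-t)(R_t-R_{t-1})$. By concavity,
\[
w_t+(n-t)F(R_t)\le(n-t+1)F(R_{t-1}),
\]
with the second term absent for $t=n$. Summing over $t$ gives $\sum_tw_t\le nF(0)$.

\section{Past Source Hidden}

The code of Section~\ref{sec ach} uses the past source twice: as side information for the bin indices, and to separate Alice's strings. For separable rewards the second use is unnecessary, and we show that the first can then be removed. For sensitive rewards we show that no code can make up the loss.

\begin{theorem}\label{thm hidden}
\begin{enumerate}
\item If $\pi$ is separable, then $\vh=\vo$.
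\item If $\pi$ is sensitive and $\vo<\vk$, then $\vh<\vo$.
\end{enumerate}
\end{theorem}

\subsection{Achievability for Separable Rewards}

Take an optimal $m$-stage plan and redraw each $A_j$ from $p(a_j|b_j)$. This preserves the score and feasibility, and now $c_j=H(A_j|B_j)$. Add an idle stage $0$, with $c_0=L$. By \eqref{feasible},
\begin{equation}
\sum_{i=1}^j(m-i+1)(r_i-r_{i-1})\le\sum_{i=0}^{j-1}c_i,\qquad j=1,\dots,m.\label{cum}
\end{equation}
We rearrange the plan so that information is used as soon as it is sent.

Consider nonnegative flows $(y_{ij})_{0\le i<j\le m}$ that deliver one unit from node $0$ to each of the nodes $1,\dots,m$. We claim that one of them satisfies
\begin{equation}
\sum_{j>i}y_{ij}(r_j-r_i)\le c_i\qquad\text{for all }i.\label{flow}
\end{equation}
These flows form a compact polytope. By the minimax theorem it suffices to satisfy the weighted sum of the inequalities \eqref{flow}, for each choice of weights $\mu_i\ge0$. Let $\bar\mu_i=\min_{k\le i}\mu_k$, and route the unit for node $j$ through those $i<j$ with $\mu_i=\bar\mu_i$. The weighted sum of the left sides is then
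\[
\sum_{i=1}^m\bar\mu_{i-1}(m-i+1)(r_i-r_{i-1})\le\sum_{i=0}^{m-1}\bar\mu_ic_i\le\sum_i\mu_ic_i .
\]
The first inequality follows from \eqref{cum} by summation by parts, because $\bar\mu$ is nonincreasing. This proves the claim.

In the code, each uncalled card has a public \emph{level}, initially $0$. A card of level $i$ carries symbols $B^i$ known to both players, and is played according to stage $i$. Fix $\epsilon<1/m$ and run $\lceil\epsilon^{-2}\rceil$ epochs, each consuming a fraction $\epsilon$ of the remaining deck. Play arbitrarily afterward.

Suppose an epoch starts with $N_i$ cards of level $i$. For each $j>i$, shared randomness marks a fraction $\epsilon(1-\epsilon)y_{ij}$ of them for promotion to level $j$, the marked sets being disjoint. Alice describes $B_{i+1}^j$ on each marked set by a conditional covering code of rate $r_j-r_i+\eta$. By \eqref{flow}, this takes at most $\epsilon(1-\epsilon)\sum_iN_ic_i+\eta n$ nats.

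She sends the descriptions during the epoch, using one string of actions for each pair $(i,b)$. Bob can separate these strings without seeing the source. They carry $\epsilon\sum_iN_ic_i-\eta n$ nats. This suffices for small $\eta$, since $c_0=L$ and $N_0/n$ stays bounded away from zero over the finitely many epochs. Marked cards that are still uncalled at the end of the epoch are promoted. The marked and called sets are uniform samples, so $(X,B^i)$ remains typical within each level with high probability.

For each card played at level $i$, asymptotically $(1-\epsilon)^2y_{ij}$ cards are promoted to level $j$. Let $n\to\infty$ and then $\epsilon\to0$. The fractions $z_j$ of the deck played at each level satisfy, in the limit,
\[
z_j\Bigl(1+\sum_{k>j}y_{jk}\Bigr)=\mathbf 1\{j=0\}+\sum_{i<j}z_iy_{ij}.
\]
This triangular system has the unique solution $z_j=1/(m+1)$. Hence $\vh\ge\frac m{m+1}v_m$ for every $m$. Since $\vh\le\vo$, the first part follows.

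\subsection{Converse for Sensitive Rewards}

An optimal plan must bring its balance to zero at two nearby times. Between them, Bob's beliefs about the uncalled cards are nearly independent. Alice's message about the rest of the deck is then nearly independent of the current card, as if she learned that card only when it was called. The following lemma says that this costs a fixed amount of rate.

\begin{lemma}\label{lem gap}
Let $\pi$ be sensitive, let $\Lambda\subset(0,\infty)$ be compact, and let $h_0>0$. There is $\kappa>0$ with the following property. If $Y\in{\cal X}$, $A\in{\cal A}$, $V$ and $W$ are finite random variables, $B\in{\cal B}$ is a function of $W$, $H(Y|W)\ge h_0$ and $\lambda\in\Lambda$, then
\[
I(V;A|W)\le H(A|Y,B)-\kappa+D(p_{A|Y,B}\|q_\lambda)+2I(V;Y|W).
\]
\end{lemma}

\begin{IEEEproof}
By the chain rule, the assertion is equivalent to
\begin{equation}
D(p_{A|Y,W}\|q_\lambda)+H(A|Y,V,W)+I(V;Y|A,W)+I(V;Y|W)\ge\kappa.\label{four}
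\end{equation}
The values $w$ with $H(Y|W=w)\ge h_0/2$ have total probability at least $h_0/(2\ln|{\cal X}|)$. So it suffices to treat constant $W$, with $B=b$ and $H(Y)\ge h_0/2$.

Identify $V$ with the posterior distribution that it induces on ${\cal X}\times{\cal A}$. The laws of such posteriors with $H(Y)\ge h_0/2$ form a weakly compact set. All four terms are continuous in this law and in $\lambda$, so their sum attains its minimum.

Suppose the minimum is zero. The first term gives $p(a|x)=q_\lambda(a|x,b)>0$, so $p(x|a)>0$ for every $a$ and every $x$ in the support of $Y$. The third gives $p(x,a|v)=p(a|v)p(x|a)$. The second then forces $p(a|v)$ to be a point mass, so $A$ is a function of $V$. By the fourth, $A$ is independent of $Y$. Thus $q_\lambda(\cdot|x,b)$ is the same for two different values of $x$, contradicting sensitivity.
\end{IEEEproof}

Assume now that $\vh=\vo<\vk$. Along a sequence of values of $n$, take hidden strategies whose scores tend to $\vo$, and form their $n$-stage plans as in Section~\ref{sec conv}. Below, $o(1)$ refers to $n\to\infty$.

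\emph{Step 1: prices.} The program defining $v_n$ is convex, and the idle plan is strictly feasible. So there are multipliers $\nu_j\ge0$, depending on $n$, such that every $n$-stage plan, feasible or not, satisfies
\[
{\cal L}\triangleq\frac1n\sum_tw_t+\sum_j\nu_jK_j\le v_n .
\]
Put $\lambda_t=\sum_{j\ge t}\nu_j$ and $\theta_t=\lambda_t(n-t+1)/n$, with $\theta_{n+1}=0$. Both are nonincreasing in $t$, and
\begin{equation}
{\cal L}=\frac1n\sum_t(w_t+\lambda_tc_t)-\sum_t(\theta_t-\theta_{t+1})\,r_t.\label{lagr}
\end{equation}
The idle plan gives $\frac Ln\sum_t\lambda_t\le1$, so $\lambda_t\le n/(tL)$.

Our plans are feasible and score $v_n-o(1)$. Therefore they maximize ${\cal L}$ up to $o(1)$, and
\begin{equation}
\sum_j\nu_jK_j=o(1).\label{slack}
\end{equation}
By Helly's selection theorem, we may assume that $\lambda_{\lceil\tau n\rceil}\to\lambda(\tau)$ and $r_{\lceil\tau n\rceil}\to r(\tau)$ for all $\tau\in(0,1)$.

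Let $D_t=D(p_{A_t|Y_t,B_t}\|q_{\lambda_t})$ when $\lambda_t>0$. By \eqref{gibbs}, redrawing Alice's action from $q_{\lambda_t}$ raises ${\cal L}$ by $\lambda_tD_t/n$. So for every compact $\Lambda\subset(0,\infty)$,
\begin{equation}
\sum_{t:\,\lambda_t\in\Lambda}D_t=o(n).\label{neargibbs}
\end{equation}
The distributions $q_\lambda(\cdot|x,b)$ with $\lambda\in\Lambda$ have entropy bounded away from zero. Hence there is $c_\Lambda>0$ such that $c_t\ge c_\Lambda$ for all but $o(n)$ of these indices.

For $s<u$ put $C_{s,u}=\frac1n\sum_{s<t\le u}c_t$. From \eqref{balance},
\begin{equation}
C_{s,u}-(1-s/n)(r_u-r_s)\ \le\ K_u-K_s\ \le\ C_{s,u}\ \le\ L(u-s)/n.\label{window}
\end{equation}
In particular, if $K_u=o(1)$ and $\lambda_t\in\Lambda$ for $s<t\le u$, then
\begin{equation}
r_u-r_s\ge c_\Lambda(u-s)/n-o(1).\label{growth}
\end{equation}

\emph{Step 2: the price is not constant.} Suppose $\lambda(\tau)\equiv\lambda_0$. Consider the plan that is idle for $t\le\delta n$ and afterward repeats one triple $(X,A,B)$ attaining \eqref{known}. By \eqref{lagr}, it has
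\[
{\cal L}\ge(1-\delta)\bigl[\vk+\lambda_0\bigl(H(A|X,B)-I(X;B)\bigr)\bigr]-o(1).
\]
Thus $\vo\ge(1-\delta)\vk$ for all $\delta>0$, contrary to assumption.

\emph{Step 3: the price is continuous.} Suppose $\Delta=\lambda(\tau-)-\lambda(\tau+)>0$ at some $\tau\in(0,1)$. We show that it would pay to postpone Bob's information until the price has dropped.

Let $u'$ be the first index with $\lambda_{u'}\le\lambda(\tau+)+\Delta/4$. Then $u'/n\to\tau$. For every small $\delta>0$, the indices $j\ge(\tau-\delta)n$ with $\lambda_j\ge\lambda(\tau+)+\Delta/2$ have total $\nu$-weight at least $\Delta/2-o(1)$. By \eqref{slack} and a diagonal choice, there are indices $u<u'$ with
\[
u/n\to\tau,\qquad K_u\to0,\qquad\lambda_u\ge\lambda(\tau+)+\Delta/2 .
\]
Fix $\delta<\tau/2$, and let $s=\lceil(\tau-\delta)n\rceil$ and $\Lambda=[\Delta/2,\,2/(\tau L)]$. By \eqref{growth}, $r_u-r_s\ge c_\Lambda\delta-o(1)$.

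Modify the plan at the stages $s<t<u'$. Draw Bob's action from its conditional distribution given $\tilde B^s$, with fresh randomness, and draw Alice's from her original kernel $p(a_t|x,b_t)$. The new value of $r_t$ is $r_s$ at these stages, and no $r_t$ increases. So the subtracted sum in \eqref{lagr} falls by at least
\[
(\theta_u-\theta_{u'})(r_u-r_s)\ge\tfrac14(1-\tau)\,\Delta\,c_\Lambda\,\delta-o(1).
\]

Since $I(\tilde X;\tilde B_t|\tilde B^s)\le r_t-r_s$, Pinsker's inequality shows that the law of $(\tilde X,\tilde B_t)$ moves by at most $\sqrt{r_t-r_s}$ in total variation. With Alice's kernel fixed, $w_t+\lambda_tc_t$ is the expectation under this law of a function with values in $[0,1+2/\tau]$. So the first term of \eqref{lagr} falls by at most
\[
(1+2/\tau)\,\delta\,\sqrt{r(\tau-)-r(\tau-\delta)}+o(1).
\]
The square root tends to zero with $\delta$, while $c_\Lambda$ does not depend on $\delta$. For small $\delta$ the modification therefore raises ${\cal L}$ by a positive constant, a contradiction.

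\emph{Step 4: two nearby times of zero balance.} By Steps 2 and 3, there are $0<\alpha<\beta<1$ with $\lambda(\alpha)>\lambda(\beta)>0$. From now on let $\Lambda=[\lambda(\beta)/2,\,1/(\alpha L)]$. For large $n$ it contains $\lambda_t$ whenever $\alpha n\le t\le\beta n$.

Let $T$ be the set of points of $(\alpha,\beta)$ at which $\lambda$ is not locally constant. By continuity, $T$ is nonempty and has no isolated points. Every neighborhood of a point $\tau\in T$ carries $\nu$-weight bounded away from zero. So by \eqref{slack} there are indices $t$ with $t/n\to\tau$ and $K_t\to0$.

Fix $\tau_0<\tau_1<\tau_2$ in $T$, and put $h_0=c_\Lambda(\tau_2-\tau_1)/2$. Apply \eqref{growth} between $\tau_1$ and $\tau_2$. Since no $r_t$ exceeds $H(X)$, we get
\begin{equation}
r_t\le H(X)-2h_0+o(1)\label{room}
\end{equation}
uniformly for $t/n$ below any fixed number smaller than $\tau_1$. Let $\kappa$ be the constant of Lemma~\ref{lem gap} for $\Lambda$ and $h_0$.

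The point $\tau_0$ is not isolated in $T$. So, for arbitrarily small $\delta>0$, there are points $\tau$ and $\tau+\delta$ of $T$ below $\tau_1$. We take $\sqrt\delta<\min\{h_0/L,\,1-\beta\}$, and choose indices $s,u$ with
\[
s/n\to\tau,\qquad u/n\to\tau+\delta,\qquad K_s\to0,\qquad K_u\to0 .
\]
By \eqref{window}, $K_t\le L\delta+o(1)$ for $s\le t\le u$.

\emph{Step 5: what Bob learns about the last cards.} Let $\ell=n-u-\lceil\sqrt\delta\,n\rceil$ and $V=V_\ell$. By \eqref{master}, the numbers $\varphi_t(k)-r_t$ for $0\le k<n-t$ sum to at most $nK_t$. They are nonnegative and nondecreasing in $k$. For $s\le t\le u$ it follows that
\begin{equation}
\ell r_t\le\Psi_t(\ell)\le\ell r_t+nK_t,\qquad
\varphi_t(\ell)-r_t\le\frac{nK_t}{n-t-\ell}\le L\sqrt\delta+o(1).\label{flat}
\end{equation}
Using also \eqref{room}, for $s<t\le u$ and large $n$ we have
\begin{eqnarray*}
I(V;Y_t|W_t)&=&\varphi_{t-1}(\ell)-\varphi_{t-1}(0)\ \le\ L\sqrt\delta+o(1),\\
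H(Y_t|W_t)&=&H(X)-\varphi_{t-1}(0)\ \ge\ h_0 .
\end{eqnarray*}

Now we use that the source is hidden, so that $G_t=(G_{t-1},\sigma_t,A_t)$. Given $G_{t-1}$ and the last $\ell$ labels, $\sigma_t$ is independent of $X^n$. Hence
\[
\Psi_t(\ell)-\Psi_{t-1}(\ell)=I\bigl(Y_{n-\ell+1}^n;A_t\,\big|\,W_t,\sigma_{n-\ell+1}^n\bigr)\le I(V;A_t|W_t).
\]
Sum over $s<t\le u$, and apply Lemma~\ref{lem gap} and \eqref{neargibbs}:
\[
\frac{\Psi_u(\ell)-\Psi_s(\ell)}n\le C_{s,u}-\delta\bigl(\kappa-2L\sqrt\delta\bigr)+o(1).
\]
On the other hand, \eqref{flat} and \eqref{window} give
\begin{eqnarray*}
\frac{\Psi_u(\ell)-\Psi_s(\ell)}n&\ge&\frac\ell n(r_u-r_s)-K_s\\
&\ge&\frac\ell{n-s}\,C_{s,u}-o(1)\\
&\ge&C_{s,u}-L\delta\,\frac{\delta+\sqrt\delta}{1-\beta}-o(1).
\end{eqnarray*}
Together these yield
\[
\kappa\le2L\sqrt\delta+L\,\frac{\delta+\sqrt\delta}{1-\beta}.
\]
This is false for small $\delta$, since $\kappa$ was fixed before $\delta$. The proof of Theorem~\ref{thm hidden} is complete.

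Combining the theorem with Corollary~\ref{cor strict} gives the following.

\begin{corollary}
Suppose Bob has two actions, $\pi$ is sensitive, and $\vk<\E\max_{a,b}\pi(X,a,b)$. Then
\[
\vh<\vo<\vk .
\]
In particular, all three scores differ in penny matching.
\end{corollary}

\section{Further Extensions}

Suppose the order is fixed in advance by an opponent who sees neither the source nor the players' shared randomness. The players can relabel the cards at random, which makes the order uniform, and the opponent can always choose a uniform order. So $\vo$ and $\vh$ are also the scores that can be guaranteed against such an opponent.

Two questions remain open. We have not determined $\vh$ for sensitive rewards, even in penny matching, and our compactness argument gives no numerical bound on $\vo-\vh$. We also do not know whether the guarantee $1-1/e$ holds in the hidden game for rewards that are not separable.

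\end{document}
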